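\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}

\title{What Does Counterfactual Conservative Q-Learning Compute?\\ An Exact Value Formula and a Sharp Sample Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual Conservative Q-Learning (CFCQL) regularizes a team's Q function by varying one agent's action at a time. Its published guarantees concern a linear penalty and independent behavior policies, while the algorithm applies a log-sum-exp penalty to correlated, finite data. We determine what the tabular algorithm computes. It converges on every dataset. At zero temperature, its most conservative form, it chooses a set of joint actions at each state and pays for the \emph{boundary} of that set. Choosing between well separated clusters of data is therefore almost free. On a mixture of several teams this is an advantage: CFCQL attains the value it would obtain from the best team alone, up to an error exponentially small in the number of agents. On a finite sample it causes overestimation. For $n$ agents choosing uniformly among $q$ actions, we find the sharp sample size at which overestimation stops, with its leading constant, for every penalty weight. It has order $nq^n$ for a fixed weight and is asymptotically at least $q^n\ln q/(q-1)$ for any weight. No temperature, actor or adaptive weighting of the agents lowers it.
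\end{abstract}

\section{Introduction}

The main hazard in offline reinforcement learning (RL) is to overvalue actions about which the data say little. Conservative Q-Learning (CQL)~\cite{kumar} guards against this with a penalty on the Q function. For a team of $n$ agents with $q$ actions each, the direct extension, called MACQL, has to penalize all $q^n$ joint actions.

Shao et al.~\cite{shao} proposed a milder penalty. Their method, CFCQL, varies the action of one agent and takes the actions of its teammates from the dataset. They show that the learned value is a lower bound once the penalty weight $\alpha$ is large enough, and that the resulting loss of performance does not grow with $n$.

Two gaps separate this analysis from the algorithm. First, the analysis uses a linear penalty in which the varied action is independent of the teammates' actions. The algorithm takes a log-sum-exp separately for each configuration of the teammates, so the varied action responds to them. Second, the analysis treats the distribution of joint actions in the data as a product. This generally fails when several teams contribute data, and it fails for the empirical distribution of a finite sample even when the agents act independently. We ask: \emph{what does the implemented loss converge to, and when is that limit conservative?}

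Our contributions are as follows.
(1) We prove that the tabular iteration converges on every dataset, and we give an exact formula for the smallest value that any counterfactual penalty can produce.
(2) We show that on independent data the penalty can be as small as the $n$-th root of the joint coverage coefficient, and that on pooled data CFCQL selects the best team without being told which team produced which sample.
(3) As our main result, we find the sharp sample threshold for conservatism at every $\alpha$. It is always exponential in $n$, whereas MACQL with a large weight is conservative with a number of samples independent of $n$. In this respect the comparison made in~\cite{shao} is reversed.

\section{Related Works}

\textbf{Offline RL.} Kumar et al.~\cite{kumar} prove lower bounds for the linear form of CQL. Cheng et al.~\cite{cheng} analyze a related actor-critic game. Liu et al.~\cite{liu} give a finite-sample guarantee for CQL with function approximation and a hard maximum in the penalty. These penalties compare a data action with alternatives anywhere in the action space. The counterfactual penalty compares it only with its neighbors, and the effects studied here come from that difference.

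\textbf{Offline MARL.} Later work on offline multi-agent RL (MARL) studies local value regularization~\cite{wang}, miscoordination among agents that respond to dataset teammates~\cite{tilbury}, and the stability of nonlinear mixers~\cite{lee}. Zhan et al.~\cite{zhan} learn equilibria from polynomially many samples using per-agent $\chi^2$ penalties, assuming rewards of low interaction rank. We know of no earlier convergence theorem, value formula or sample threshold for the implemented CFCQL loss.

\textbf{Local penalties.} The loss turns out to interpolate between pseudo-likelihood~\cite{besag} and total variation denoising~\cite{rof}. Theorem~\ref{thm:value} adapts standard comparison and level-set arguments for submodular penalties~\cite{bach}, together with an observation of Crandall and Tartar~\cite{crandall}. That local losses overlook separated clusters is known in density estimation~\cite{wenliang,koehler}, and Theorem~\ref{thm:pool} is a counterpart for control. H\"utter and Rigollet~\cite{hutter} bound the mean squared error of total variation denoising on a fully observed hypercube. We need the maximum of the estimate under random design, which a single vertex can determine. The large-$\alpha$ end of our threshold is governed by isolated vertices, as is the connectivity of random subgraphs of the cube~\cite{erdos}.

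\section{Preliminary}

\subsection{MARL Symbols}

We consider a fully observed team problem with finite state space $S$, joint actions $\ba\in A^n$, $|A|=q\ge2$, and discount $\gamma\in[0,1)$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. At each state $s$ the data define a distribution $\nu_s$ of joint actions with support $\Omega_s$, and a mean reward $r$ and transition kernel $P$ on that support. In the \emph{population case}, $\nu_s$ is the behavior policy $\beta(\cdot|s)$ and $r,P$ are exact. Otherwise all three are empirical. A tabular loss separates over states, so we usually omit $s$.

Two joint actions are \emph{neighbors} if they differ for exactly one agent. The \emph{$i$-line} through $\ba$ is $\ell_i(\ba)=\{\bb:\bb^{-i}=\ba^{-i}\}$. For $U\subseteq A^n$, let $U^{(i)}$ be the union of the $i$-lines that meet $U$.

\subsection{Counterfactual Conservative Q-Learning}

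Given a target $y:\Omega\to\mathbb R$, weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$, and $\alpha>0$, consider
\begin{equation}\label{eq:loss}
\mathcal L_\sigma(Q;y)=\frac12\E_\nu(Q-y)^2+\alpha\sum_{i=1}^n\lambda_i\,\E_{\ba\sim\nu}\Big[\sigma\ln\sum_{\bb\in\ell_i(\ba)}e^{Q(\bb)/\sigma}-Q(\ba)\Big].
\end{equation}
Temperature $\sigma=1$ gives the implemented loss \cite[Eq.~7]{shao}. Its penalty is the weighted negative log pseudo-likelihood of the distribution proportional to $e^Q$. At $\sigma=0$ we read the log-sum-exp as a maximum, and the penalty is a total variation of $Q$. MACQL is the case of one agent with action set $A^n$.

The loss is nondecreasing in the values of unseen actions, so we set those to $-\infty$. Let $\Pi_\sigma y$ be the minimizer on $\Omega$. With the greedy backup of \cite[Algorithm~1]{shao}, the iteration is
\begin{equation}\label{eq:iter}
Q_{k+1}(s,\cdot)=\Pi_\sigma\big[(r+\gamma PV_k)(s,\cdot)\big],\qquad V_k(s)=\max_{\ba}Q_k(s,\ba).
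\end{equation}

To cover variants of the method, call $Q$ a \emph{counterfactual critic} if, for some probability kernels $\mu^i$,
\begin{equation}\label{eq:critic}
Q(\ba)=y(\ba)-\alpha\Big(\sum_{i=1}^n\lambda_i\frac{\mu^i(a^i|\ba^{-i})}{\nu(a^i|\ba^{-i})}-1\Big)\qquad\text{for all }\ba\in\Omega .
\end{equation}
This is the optimality condition of \eqref{eq:loss}, where $\mu^i$ is the softmax of $Q$ on each $i$-line or, if $\sigma=0$, is supported on the maximizers of $Q$ in that line. It is also the optimality condition on $\Omega$ of the linear loss \cite[Eq.~4]{shao}, where $\mu^i$ is an actor that ignores $\ba^{-i}$.

\section{Main Results}

Sec.~\ref{sec:toy} gives a small example and Sec.~\ref{sec:fixed} identifies the fixed point. Sec.~\ref{sec:pop} treats population data, Sec.~\ref{sec:finite} treats finite data, and Sec.~\ref{sec:other} considers two possible remedies. All proofs are in Appendix~A.

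\subsection{A Two-Point Example}\label{sec:toy}

Let $n\ge2$, and let the data consist of $(0,\dots,0)$ with reward $0$ and $(1,\dots,1)$ with reward $1$. No line contains both points. The penalty in \eqref{eq:loss} therefore vanishes, and the learned value is $1$ for every $\alpha$. If the rewards are the true values of two teams, this is the right answer. If they are two tosses of a fair coin, it is an overestimate that no penalty weight corrects. Both readings persist at scale.

\subsection{The Fixed Point}\label{sec:fixed}

For nonempty $U\subseteq\Omega$, define
\begin{equation}\label{eq:G}
D_\nu(U)=\sum_{i=1}^n\lambda_i\frac{\nu(U^{(i)}\setminus U)}{\nu(U)},\qquad
G_\nu(y)=\max_{\emptyset\ne U\subseteq\Omega}\big\{\E_\nu[y\mid U]-\alpha D_\nu(U)\big\}.
\end{equation}
Thus $D_\nu(U)$ is the ratio of the boundary of $U$ to its volume, both measured by the data.

\begin{theorem}[Convergence and exact value]\label{thm:value}
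Fix any data, $\alpha$ and $\lambda$.
\begin{enumerate}
\item[(a)] For every $\sigma\ge0$, iteration \eqref{eq:iter} is a $\gamma$-contraction in the supremum norm on the observed state-action pairs.
\item[(b)] Every counterfactual critic has $\max Q\ge G_\nu(y)$. Equality holds for $Q=\Pi_0y$, and the set of maximizers of this $Q$ attains the maximum in \eqref{eq:G}.
\item[(c)] At $\sigma=0$, the limit $\hat V$ is the optimal value of the MDP in which the team chooses $U\subseteq\Omega_s$, plays $\nu_s(\cdot|U)$ and pays $\alpha D_{\nu_s}(U)$. The greedy policy $\hat\pi(\cdot|s)=\nu_s(\cdot\mid\arg\max\hat Q(s,\cdot))$ is optimal in that MDP.
\end{enumerate}
\end{theorem}

By (b), zero temperature is the most conservative member of the family, which is why we focus on it.

In the population case, suppose that $\beta(a^i|\ba^{-i},s)\ge\rho>0$ everywhere. Charges are nonnegative, and a single joint action has $D_\beta\le1/\rho-1$. So (c) gives
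\[
V^{\hat\pi}\ \ge\ \hat V\ \ge\ V^*-\frac{\alpha}{1-\gamma}\Big(\frac1\rho-1\Big).
\]
The population guarantees of \cite[Theorems~4.1 and~4.3]{shao} therefore hold for $\mathcal L_0$, and they do not require independent agents.

\subsection{Data from One Team and from Several}\label{sec:pop}

In this subsection $\lambda_i=1/n$ and $0\le y\le1$. If $\beta$ and $U$ are both products, $D_\beta(U)$ equals the divergence $D^{CF}_{CQL}$ of~\cite{shao} for the policy $\beta(\cdot|U)$. For a general set we compare it with the joint coverage coefficient $1/\beta(U)$.

\begin{theorem}[One team]\label{thm:root}
If $\beta$ is a product distribution, then
\[
\beta(U)^{-1/n}\le 1+D_\beta(U)\le\beta(U)^{-1}.
\]
The left side is attained by product sets whose factors have equal probability. Every optimal set in \eqref{eq:G} has $\beta(U)\ge e^{-n/\alpha}$. If $\alpha\ge n$, the only optimal set is $\Omega$, and $G_\beta(y)=\E_\beta y$.
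\end{theorem}

So on data from one team a large weight reduces CFCQL to imitation. The one-agent case shows that zero-temperature MACQL with $\alpha\ge1$ reduces to imitation on \emph{any} data. CFCQL behaves differently on pooled data, such as the ``mixed'' datasets of~\cite{shao}.

\begin{theorem}[Several teams]\label{thm:pool}
Let $\beta=\sum_kw_k\beta_k$, where $w_k\ge w>0$ and each $\beta_k$ is a product with $\beta_k^i\ge\rho>0$. Suppose that $\frac1n\sum_i\big(1-\sum_{x\in A}\sqrt{\beta_k^i(x)\beta_l^i(x)}\big)\ge h$ for all $k\ne l$. Then
\[
0\ \le\ \max_kG_{\beta_k}(y)-G_\beta(y)\ \le\ \frac2w\Big(1+\frac\alpha\rho\Big)e^{-(h-1/\alpha)n}.
\]
\end{theorem}

For $n\le\alpha\le e^{hn/2}$, the two theorems give $G_\beta(y)=\max_k\E_{\beta_k}y+O(e^{-hn/2}/(w\rho))$. If the hypotheses hold at every state, $\hat V$ is then within $O(e^{-hn/2}/(w\rho(1-\gamma)))$ of the value of the best rule for choosing, state by state, which team to imitate.

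\subsection{A Sharp Sample Threshold}\label{sec:finite}

A sparse sample is also a mixture of separated clusters, one for each observation. To see how much data removes the effect, consider one state and $\gamma=0$. We observe $N$ independent pairs $(\ba_j,r_j)$ with a common law, where $\ba_j$ is uniform on $A^n$ and $r_j\in[0,1]$ has conditional mean $f(\ba_j)$. Let $\nu$ be the empirical distribution, $y$ the empirical mean reward, and $J(\pi)=\E_\pi f$.

Fix $q$ and a tolerance $\varepsilon\in(0,1)$. Put $M_p(\theta)=e^{-\theta(p+\varepsilon)}(1-p+pe^\theta)$ and $M=\max_{0\le p\le1}M_p$, and define
\begin{equation}\label{eq:Nstar}
\Psi_n(\alpha)=\sup_{\theta\ge0}\Big\{(q-1)n\big(1-e^{-\theta\alpha/n}\big)+1-M(\theta)\Big\},\qquad
N^*=\frac{q^n\,n\ln q}{\Psi_n(\alpha)} .
\end{equation}
``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}[Sharp threshold for conservatism]\label{thm:main}
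Fix $\kappa\in(0,1)$, and let $\alpha=\alpha_n$ be any sequence bounded away from $0$.
\begin{enumerate}
\item[(a)] Let $n^3\le N\le(1-\kappa)N^*$. There is $p=p_n$ such that, when every joint action has a Bernoulli$(p)$ reward, with high probability every counterfactual critic satisfies
\[
\max Q>p+\varepsilon=\max_\pi J(\pi)+\varepsilon .
\]
This holds simultaneously for all $\lambda$ and $\mu$, so both may depend on the data.
\item[(b)] Let $N\ge(1+\kappa)N^*$, $\lambda_i=1/n$ and $Q=\Pi_0y$. For every sequence of reward laws, with high probability
\[
\max Q\le J(\hat\pi)+\varepsilon .
\]
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:psi} evaluates the threshold. For fixed $\alpha$ it is asymptotic to a constant times $nq^n$. If $\alpha\to\infty$ at any speed, then
\begin{equation}\label{eq:large}
N^*\sim\frac{\ln q}{q-1}\cdot\frac{q^n}{1-e^{-u}},\qquad u=\frac{\alpha\ln\alpha}{(1-\varepsilon)n}.
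\end{equation}
Raising the weight from a constant to infinity thus saves only a factor of order $n$, and it stops helping once $\alpha\gg n/\ln n$. By (a), the adaptive weights of \cite[Eqs.~8--9]{shao} cannot improve even the leading constant. In contrast, zero-temperature MACQL with $\alpha\ge1$ returns the sample mean. It then only imitates, but it is conservative after $O(\varepsilon^{-2}\ln(2/\delta))$ samples with probability $1-\delta$. CFCQL has no such fallback.

For $n^3\le N\le(1-\kappa)q^n\ln q/(q-1)$, the proof finds a joint action $\ba$ that was seen once, with reward $1$, and none of whose neighbors was seen. Let $\pi=\mu$ play $\ba$. Then \eqref{eq:critic} gives $Q(\ba)=1$ for every $\alpha$, although $D^{CF}_{CQL}(\pi,\beta)=q-1$. Hence the finite-sample clause of \cite[Theorem~4.1]{shao} fails when the teammates' actions are taken from the dataset. Its proof puts a marginal probability in place of $\nu(a^i|\ba^{-i})$, which here equals $1$.

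Part (b) extends to a fixed state space and discount, with $N$ independent transitions per state. For each fixed $\delta>0$, with high probability $\hat V\le V^{\hat\pi}+(\varepsilon+\delta)/(1-\gamma)$; see Appendix~\ref{app:upper}.

\subsection{Other Critics and Other Learners}\label{sec:other}

The discrete-action experiments in~\cite{shao} use a QMIX critic~\cite{rashid}, that is, $Q(\ba)=g(Q^1(a^1),\dots,Q^n(a^n))$ with $g$ nondecreasing in each argument. Monotonicity alone does not remove the exponential cost.

\begin{proposition}\label{prop:qmix}
In the setting of Sec.~\ref{sec:finite}, suppose $nN^2\big(\frac{q+1}{2q}\big)^n\to0$. With high probability, for all $\alpha$ and $\lambda$, every minimizer of $\mathcal L_0$ over QMIX critics has $Q(\ba_j)=r_j$ for all $j$.
\end{proposition}

For large $\alpha$, however, the cost belongs to the empirical loss and not to the value that it targets. The low-degree method of Linial et al.~\cite{lmn} attains that value from far fewer samples, with no structural assumption on $f$.

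\begin{proposition}\label{prop:learn}
Let the actions be drawn from a known product distribution $\beta$, and let $\lambda_i=1/n$ and $1\le\alpha\le n$. There is a learner that uses $O\big((2q\alpha)^{9n/\alpha}\varepsilon^{-2}\ln(2/\delta)\big)$ samples and, with probability $1-\delta$, returns a policy $\pi$ with $J(\pi)\ge G_\beta(f)-\varepsilon$.
\end{proposition}

This bound is $e^{o(n)}$ whenever $\alpha\to\infty$, and it is polynomial in $n$ when $\alpha$ is proportional to $n$.

\section{Discussion and Conclusion}

\subsection{Broader Impacts}
A large counterfactual weight should not be taken as a certificate of safety. On sparse data, whatever conservatism the method shows must depend on how the critic generalizes between samples.

\subsection{Limitations}
We study exact minimization with finite action sets and full observation, and we do not model neural network training. Convergence is proved for fixed $\lambda$. The exact value and the positive guarantees concern $\sigma=0$, while convergence and Theorem~\ref{thm:main}(a) hold at every temperature. The sharp threshold is for a uniform behavior policy. Policies of the form $\nu(\cdot|U)$ may need shared randomness, and we make no claim about the running time of the learner in Proposition~\ref{prop:learn}.

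\subsection{Conclusion}
The counterfactual penalty charges a set of joint actions for its boundary in the data. This makes it mild on independent data and lets it pick the best team from pooled data. It also leaves lucky observations almost unpenalized until their neighbors are well sampled, which happens at the sample size \eqref{eq:Nstar}.

\appendix
\numberwithin{equation}{section}
\section{Detailed Proof}

\subsection{Proof of Theorem~\ref{thm:value}}

(a) Restrict all functions to $\Omega$, and let $R$ be the penalty in \eqref{eq:loss}. It is finite and convex, so the minimizer exists and is unique. The mixed second derivatives of log-sum-exp are nonpositive, which gives
\[
R(Q\wedge Q')+R(Q\vee Q')\le R(Q)+R(Q').
\]
By passing to the limit, this also holds at $\sigma=0$.

Let $y\le y'$, $Q=\Pi_\sigma y$ and $Q'=\Pi_\sigma y'$. Replacing $(Q,Q')$ by $(Q\wedge Q',Q\vee Q')$ changes the sum of the two quadratic terms by $\E_\nu[(Q-Q')_+(y-y')]\le0$. It therefore does not increase $\mathcal L_\sigma(Q;y)+\mathcal L_\sigma(Q';y')$, and uniqueness gives $Q\le Q'$. Also $\Pi_\sigma(y+t)=\Pi_\sigma y+t$ for constants $t$. These two properties imply $\|\Pi_\sigma y-\Pi_\sigma y'\|_\infty\le\|y-y'\|_\infty$ for all $y,y'$. Composing with the Bellman backup proves (a).

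(b) Write $\mu^i_\ell$ for the distribution that $\mu^i$ defines on an $i$-line $\ell$. Multiply \eqref{eq:critic} by $\nu(\ba)$, use $\nu(\ba)/\nu(a^i|\ba^{-i})=\nu(\ell_i(\ba))$, and sum over $U$:
\[
\E_\nu[Q1_U]=\E_\nu[y1_U]+\alpha\nu(U)-\alpha\sum_i\lambda_i\sum_{i\text{-lines }\ell}\nu(\ell)\mu^i_\ell(U).
\]
The inner sum is at most $\nu(U^{(i)})$. Hence
\[
\max Q\ge\E_\nu[Q\mid U]\ge\E_\nu[y\mid U]-\alpha D_\nu(U).
\]
If $Q=\Pi_0y$ and $U=\arg\max Q$, then $\mu^i_\ell(U)=1$ on every line that meets $U$, so both inequalities are equalities.

(c) By (b), $\hat V(s)=G_{\nu_s}((r+\gamma P\hat V)(s,\cdot))$. This is the Bellman optimality equation of the stated MDP, and the greedy sets attain its maxima. \qed

\subsection{Proof of Theorem~\ref{thm:root}}

We have $1+D_\beta(U)=\frac1n\sum_i\beta(U^{(i)})/\beta(U)$, which gives the upper bound and the equality case. The Loomis--Whitney inequality for product probability measures~\cite{finner} states that $\prod_i\beta(U^{(i)})\ge\beta(U)^{n-1}$. The lower bound follows by the arithmetic-geometric mean inequality.

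An optimal $U$ is at least as good as $\Omega$, so
\begin{equation}\label{eq:opt}
\frac\alpha n\ln\frac1{\beta(U)}\le\alpha D_\beta(U)\le\E_\beta[y\mid U]-\E_\beta y\le1-\beta(U).
\end{equation}
Thus $\beta(U)\ge e^{-n/\alpha}$. If $\alpha\ge n$ then $\beta(U)=1$, because $\ln(1/x)>1-x$ for $0<x<1$. \qed

\subsection{Proof of Theorem~\ref{thm:pool}}

Let $t=\max_lG_{\beta_l}(y)\in[0,1]$, attained by team $k$ and set $U$. For a measure $\nu$ and a set $T$, put
\[
\Phi_\nu(T)=\sum_{\ba\in T}\nu(\ba)(y(\ba)-t)-\frac\alpha n\sum_i\nu(T^{(i)}\setminus T).
\]
This is linear in $\nu$, and $\Phi_{\beta_l}\le0$ for all $l$. So $\Phi_\beta\le0$, which says that $G_\beta(y)\le t$.

For the other direction, let $\beta'=\sum_{l\ne k}w_l\beta_l$ and $Z=\{w_k\beta_k\ge\beta'\}$. By the product structure, $\sum_{\ba}\sqrt{\beta_k\beta_l}\le e^{-hn}$ for $l\neq k$. Therefore
\[
\omega:=w_k\beta_k(Z^c)+\beta'(Z)=\sum_{\ba}\min(w_k\beta_k,\beta')\le e^{-hn}\sum_{l\ne k}\sqrt{w_kw_l}\le\frac{w_k}{w}e^{-hn}.
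\]
We may assume $e^{-hn}/w\le e^{-n/\alpha}/2$, since otherwise the claimed bound exceeds $1$. By Theorem~\ref{thm:root}, the set $T=U\cap Z$ then has $\beta(T)\ge w_k\beta_k(U)-\omega\ge w_ke^{-n/\alpha}/2$.

Since $\Phi_{\beta_k}(U)=0$ and $T^{(i)}\setminus T\subseteq(U^{(i)}\setminus U)\cup Z^c$, we have $\Phi_{w_k\beta_k}(T)\ge-(1+\alpha)w_k\beta_k(Z^c)$. Every point carries at least a fraction $\rho$ of the $\beta'$-mass of each line through it. So $\beta'(T^{(i)})\le\beta'(Z)/\rho$ and $\Phi_{\beta'}(T)\ge-(1+\alpha/\rho)\beta'(Z)$. Adding the two bounds gives $\Phi_\beta(T)\ge-(1+\alpha/\rho)\omega$. Finally, $G_\beta(y)\ge t+\Phi_\beta(T)/\beta(T)$. \qed

\subsection{Preparation for Theorem~\ref{thm:main}}

Implied constants may depend on $q,\varepsilon,\kappa$ and other fixed parameters. By passing to subsequences, we may assume that $\alpha$ tends either to some $\bar\alpha\in(0,\infty)$ or to $\infty$. Put $\eta=\alpha/n$ and $c_0=\ln q/(q-1)$.

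Let $m(T)$ be the number of samples with action in $T$. Put $d_i(\ba)=m(\ell_i(\ba)\setminus\{\ba\})$, $d(\ba)=\sum_id_i(\ba)$ and $\xi_j=r_j-f(\ba_j)$, and define
\[
X(U)=\sum_{j:\,\ba_j\in U}(\xi_j-\varepsilon),\qquad B(U)=\sum_im(U^{(i)}\setminus U).
\]
By convexity, $\E[e^{\theta(\xi_j-\varepsilon)}\mid\ba_j]\le M(\theta)\le e^{\theta(1-\varepsilon)}$ for $\theta\ge0$. Hoeffding's lemma gives $M(4\varepsilon)\le e^{-2\varepsilon^2}$. Consequently $1-e^{-2\varepsilon^2}\le\Psi_n\le(q-1)n+1$.

\begin{lemma}\label{lem:psi}
If $\alpha\to\bar\alpha$, then $\Psi_n\to\Psi:=\max_{\theta\ge0}\{(q-1)\bar\alpha\theta+1-M(\theta)\}$. If $\alpha\to\infty$, then $\Psi_n\sim(q-1)n(1-e^{-u})$, with $u$ as in \eqref{eq:large}.
\end{lemma}

\begin{proof}
Let $g(\theta)=(q-1)n(1-e^{-\theta\eta})$. It is increasing and concave, with $g(0)=0$ and $g(\theta)\le(q-1)\alpha\theta$. Also $M(\theta)\ge pe^{\theta(1-\varepsilon-p)}$ for every $p$. If $\alpha\to\bar\alpha$, the supremum is therefore attained in a fixed compact interval, on which $g$ converges uniformly.

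Now let $\alpha\to\infty$ with $\alpha\le n$. Fix $\delta\in(0,1)$ and put $\theta_0=\ln\alpha/(1-\varepsilon)$, so that $g(\theta_0)=(q-1)n(1-e^{-u})=\Omega(\alpha)$. At $\theta=(1-\delta)\theta_0$, the objective is at least $(1-\delta)g(\theta_0)-\alpha^{1-\delta}$. For $\theta\le(1+\delta)\theta_0$, it is at most $(1+\delta)g(\theta_0)+1$. For larger $\theta$, take $p=\frac{(1-\varepsilon)\delta}{2(1+\delta)}$. Then $M(\theta)\ge p\alpha e^{p\theta}$, so the objective is negative once $n$ is large. Letting $\delta\to0$ proves the claim.

If $\alpha>n$, use $\Psi_n(n)\le\Psi_n(\alpha)\le(q-1)n+1$ and $\Psi_n(n)\sim(q-1)n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Apply Theorem~\ref{thm:value}(b) to singletons. It suffices to show that, with high probability, for every $\lambda$ some $\ba$ satisfies
\begin{equation}\label{eq:single}
X(\ba)>\alpha\sum_i\lambda_id_i(\ba).
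\end{equation}

\textbf{Reduction to independent events.} First take a Poisson number $N'$ of samples, with mean $cq^n:=N-N^{2/3}$. The counts of rewards $1$ and $0$ at all joint actions are then independent Poisson variables with means $cp$ and $c(1-p)$. Choose greedily a set $\mathcal C\subseteq A^n$ with pairwise Hamming distances at least $3$ and $|\mathcal C|\ge q^n/(qn)^2$. For a level $\Lambda\ge0$, call $\ba\in\mathcal C$ \emph{bad} if
\[
d(\ba)\le n\Lambda\qquad\text{and}\qquad X(\ba)>(1+1/n)\alpha\Lambda .
\]
These two conditions are independent. Different points of $\mathcal C$ are bad independently, with a common probability $\pi_0$.

If $\Lambda=0$, one bad point gives \eqref{eq:single} for all $\lambda$, so $|\mathcal C|\pi_0\to\infty$ suffices.

If $\Lambda>0$, then $\pi_0\ge q^{-(1-\kappa/2)n}$ suffices. Indeed, there are then at least $n^5$ bad points with high probability. Condition on which points are bad, and select the first $n^5$. Their vectors $(d_i(\ba))_i$ are independent. By symmetry among the agents, each coordinate lies in $[0,n\Lambda]$ and has mean at most $\Lambda$. By Hoeffding's inequality, with probability at least $1-ne^{-2n}$, the average of each $d_i$ over the selected points is at most $(1+1/n)\Lambda$. For every $\lambda$, one of these points then satisfies \eqref{eq:single}.

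To return to $N$ samples, note that $N-2N^{2/3}\le N'\le N$ with high probability. The remaining samples hit a selected point or one of its neighbors with probability $O(N^{2/3}n^6q^{-n})$. This tends to $0$ because $N=O(nq^n)$.

It remains to choose $p$ and $\Lambda$. Passing to subsequences, we have three cases.

\textbf{Case 1: $c\le(1-\kappa/2)c_0$.} By Lemma~\ref{lem:psi}, this includes $\alpha>n$. Take $\Lambda=0$ and $p=(1-\varepsilon)/2$. A point with exactly one sample, of reward $1$, and no sampled neighbor is bad. Thus
\[
|\mathcal C|\pi_0\ge\frac{p\,cq^n}{(qn)^2}e^{-c(1+(q-1)n)}.
\]
If $c\le1/n$, this is $\Omega(n)$ because $N\ge n^3$. Otherwise it is $\Omega(n^{-3}q^{\kappa n/2})$.

\textbf{Case 2: $c\ge c_0/2$ and $\alpha\to\bar\alpha$.} Let $t=(q-1)\bar\alpha$ and $I_p(x)=\sup_{\theta\ge0}\{\theta x+1-M_p(\theta)\}$. The continuous function $\theta t+1-M_p(\theta)$ is concave in $\theta$. It is quasiconvex in $p\in[0,1]$, since $M_p$ is log-concave in $p$. Sion's minimax theorem~\cite{sion} therefore gives a $p$ with $I_p(t)=\Psi$. We have $0<p<1-\varepsilon$, since otherwise $M_p\le1$ and $I_p(t)=\infty$. It follows that $I_p$ is finite and continuous.

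Take $\Lambda=(1+\delta)(q-1)c$ for a small fixed $\delta>0$. Then $d(\ba)\le n\Lambda$ with probability tending to $1$, and for large $n$ the second condition follows from $X(\ba)>(1+2\delta)tc$. If $c$ is bounded, this event has probability bounded below. If $c\to\infty$, note that $X(\ba)$ is compound Poisson with negative mean and cumulant generating function $c(M_p(\theta)-1)$. Cram\'er's theorem gives
\[
-\ln\pi_0\le c\big(I_p((1+2\delta)t)+o(1)\big).
\]
As $c\Psi_n\le(1-\kappa)n\ln q$, this is at most $(1-\kappa/2)n\ln q$ for small $\delta$ and large $n$.

\textbf{Case 3: $c\ge c_0/2$, $\alpha\to\infty$ and $\alpha\le n$.} Here $c=o(n)$, since $\Psi_n\to\infty$. Put $\bar d=c(q-1)n$, $z=e^{-u}$ and $\Lambda=z\bar d/n$, and fix a small $p>0$. Since $u=O(\ln n)$, Stirling's formula gives
\[
-\ln\Pr\big(d(\ba)=\lfloor z\bar d\rfloor\big)\le\bar d(1-z-zu)+O(\ln n).
\]
The second condition holds if $\ba$ has no reward $0$ and exactly $k=\lfloor(1+1/n)\alpha\Lambda/(1-\varepsilon-p)\rfloor+1$ rewards $1$. This has probability $e^{-c}(cp)^k/k!$. We have $k/(cp)=O(\alpha)$ and $\alpha\Lambda\ln\alpha=(1-\varepsilon)\bar dzu$. So the negative logarithm of this probability is at most
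\[
c+k\ln\frac{k}{cp}\le(1+o(1))\frac{1-\varepsilon}{1-\varepsilon-p}\,\bar dzu+o(n).
\]
Adding the two bounds and using $1-z-zu\ge0$,
\[
-\ln\pi_0\le(1+o(1))\frac{1-\varepsilon}{1-\varepsilon-p}\,\bar d(1-z)+o(n).
\]
By Lemma~\ref{lem:psi}, $\bar d(1-z)\sim c\Psi_n\le(1-\kappa)n\ln q$. A small enough $p$ gives $\pi_0\ge q^{-(1-\kappa/2)n}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:upper}

Now put $c=N/q^n$. We show that, with high probability,
\begin{equation}\label{eq:goal}
X(U)\le\eta B(U)\qquad\text{for all }U\subseteq A^n .
\end{equation}
This suffices, because for $U=\arg\max Q$ Theorem~\ref{thm:value}(b) gives
\[
\max Q-J(\hat\pi)-\varepsilon=\frac{X(U)-\eta B(U)}{m(U)}.
\]
We use the Chernoff bound for i.i.d.\ variables $Y_j$ and $\theta\ge0$ in the form
\begin{equation}\label{eq:chernoff}
\Pr\Big(\sum_{j=1}^NY_j>0\Big)\le\exp\big(N\,\E[e^{\theta Y_1}-1]\big).
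\end{equation}

\textbf{Case 1: $\alpha\to\bar\alpha$.} A line meets at most one connected component of $U$ in the neighbor graph. Both $X$ and $B$ are therefore additive over components, and we may assume that $U$ is connected. Traversing a spanning tree shows that there are at most $q^n(qn)^{2k}$ connected sets of size $k$.

Let $|U|=k$, and let $\partial U$ be the set of neighbors of $U$ outside $U$. Since $B(U)\ge m(\partial U)$, inequality \eqref{eq:chernoff} gives
\[
\Pr\big(X(U)>\eta B(U)\big)\le\exp\Big(c\big[k(M(\theta)-1)-|\partial U|(1-e^{-\theta\eta})\big]\Big).
\]
Fix $k_0\ge\Psi/(1-e^{-2\varepsilon^2})$. If $k\le k_0$, then $|\partial U|=k(q-1)n-O(1)$, because two points have at most $q$ common neighbors. The $\theta$ that attains $\Psi$ makes the exponent $-ck(\Psi-o(1))$. If $k>k_0$, then $\theta=4\varepsilon$ makes it at most $-c\Psi k/k_0$. In both cases the probability is at most $q^{-(1+\kappa/2)n\max(1,k/k_0)}$. The union bound is at most $\sum_{k\ge1}\big((qn)^2q^{-\kappa n/(2k_0)}\big)^k$, which tends to $0$.

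\textbf{Case 2: $\alpha\to\infty$.} Now $c$ may be bounded, and there are too many sets for this union bound. We instead move the noise between neighboring samples until the slack $\varepsilon$ absorbs it, and bound the amount that crosses the boundary of $U$.

We may assume $\alpha\le n$, after halving $\kappa$. Indeed, \eqref{eq:goal} only becomes weaker as $\alpha$ grows, and $N^*\sim c_0q^n$ for all $\alpha\ge n$. Put $H=\alpha^{1/4}$ and $\zeta=(\ln H)^{-1/2}$. Call a joint action \emph{heavy} if $m(\ba)>Hc$ and \emph{light} otherwise, and give each sample the label of its action.

\emph{Step 1: local estimates.} For a small fixed $\delta>0$, with high probability every $\ba\in A^n$ satisfies:
\begin{enumerate}
\item[(i)] $d(\ba)=\Theta(cn)$;
\item[(ii)] the heavy neighbors of $\ba$ carry at most $\zeta cn$ samples in total;
\item[(iii)] $(1-\varepsilon)m(\ba)\le(1-\delta)\eta\,d(\ba)$.
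\end{enumerate}
We check that each fails at a given $\ba$ with probability $o(q^{-n})$.

For (i), $d(\ba)$ is binomial with mean $\bar d=c(q-1)n\ge(1+\kappa/2)n\ln q$; in particular $c\ge c_0$. Its tail beyond $z\bar d$ has probability at most $\exp(-\bar d(1-z+z\ln z))$. Apply this with a small constant $z$ and with a large one.

For (ii), fix a set $T$ of neighbors of $\ba$ and let $x=\max(Hc|T|,\zeta cn)$. Then $\Pr(m(T)\ge x)\le(ec|T|/x)^x\le(e/H)^{\zeta cn}$. If (ii) fails, this event occurs for the set of heavy neighbors. There are at most $2^{qn}$ sets $T$, and $\zeta\ln(H/e)\to\infty$.

For (iii), apply \eqref{eq:chernoff} with $\theta=(1-\delta)\theta_0$, in the notation of Lemma~\ref{lem:psi}. The exponent is
\[
c\big[\alpha^{1-\delta}-1-g((1-\delta)^2\theta_0)\big]\le-\big((1-\delta)^2-o(1)\big)c\Psi_n .
\]
This is enough if $(1-\delta)^2(1+\kappa)>1$.

Properties (i)--(iii) depend only on the actions. From now on we condition on the actions and assume that they hold.

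\emph{Step 2: heavy samples.} Let $\ba$ be heavy, and discard the lines through $\ba$ that contain another heavy point. By (ii), there are at most $\zeta n/H$ such lines, and they carry at most $(q+1)\zeta cn$ samples outside $\ba$. By (i), the other lines carry $(1-o(1))d(\ba)$ samples outside $\ba$, all light. Divide the amount $(1-\varepsilon)m(\ba)\ge X(\ba)$ equally among these samples.

By (iii), each share is at most $(1-\delta/2)\eta$. A sample receives at most one share along each of its lines. Hence the shares that pass from $U$ to its complement total at most $(1-\delta/2)\eta B(U)$. By (i) and (ii), each sample receives $O(\zeta)\le\varepsilon/2$ in all. Writing $U_{\rm h}$ and $U_{\rm l}$ for the heavy and light parts of $U$, we obtain
\begin{equation}\label{eq:heavy}
X(U_{\rm h})\le(1-\delta/2)\eta B(U)+\tfrac\varepsilon2\,m(U_{\rm l}).
\end{equation}

\emph{Step 3: light samples.} Join two light samples when their actions are neighbors. By (i) and (ii), all degrees in this graph are $\Theta(cn)$. Let $W$ be the transition matrix of its simple random walk, and put $\xi^t_l=\sum_j\xi_jW^t(j,l)$. Reversibility gives
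\[
\sum_jW^t(j,l)=\sum_jW^t(l,j)\frac{\deg l}{\deg j}=O(1),
\]
so $|\xi^t_l|=O(1)$.

Passing from $\xi^t$ to $\xi^{t+1}$ moves $O(1/(cn))$ across each edge. A line contains at most $qHc$ light samples, so at most $qHc\,B(U)$ edges leave $U$. After four steps,
\begin{equation}\label{eq:light}
\sum_{j:\,\ba_j\in U_{\rm l}}\xi_j\le\sum_{l:\,\ba_l\in U_{\rm l}}\xi^4_l+O(H/n)\,B(U),
\end{equation}
and $H/n=o(\eta)$.

There are $O(n^2)$ four-step walks between two given joint actions. To see this, note that the endpoints of such a walk differ in at most four coordinates, and any other coordinate that changes must change at least twice. Each of the three intermediate actions has at most $Hc$ light samples, so
\[
W^4(j,l)=O\Big(\frac{n^2(Hc)^3}{(cn)^4}\Big)=O(n^{-5/4}).
\]
Thus $\sum_jW^4(j,l)^2=O(n^{-5/4})$. Given the actions, the $\xi_j$ are independent, centered and bounded by $1$. Hoeffding's inequality gives $\Pr(\xi^4_l>\varepsilon/2)\le\exp(-\Omega(n^{5/4}))$. Samples with the same action have the same $\xi^4_l$, so a union bound over $q^n$ actions shows that, with high probability, all $\xi^4_l\le\varepsilon/2$.

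Then \eqref{eq:light} gives $X(U_{\rm l})\le-\frac\varepsilon2m(U_{\rm l})+o(\eta)B(U)$ for all $U$. Adding \eqref{eq:heavy} proves \eqref{eq:goal}. \qed

\medskip
\textbf{Extension to a fixed MDP.} Apply \eqref{eq:goal} at each state to the outcomes $r_j+\gamma V(s'_j)\in[0,1]$, for every $V$ in a finite $\delta/2$-net of $[0,1]^S$. By Theorem~\ref{thm:value}(c), $\hat V\in[0,1]^S$. Approximating $\hat V$ by a point of the net gives $\hat V\le\mathcal T^{\hat\pi}\hat V+\varepsilon+\delta$, where $\mathcal T^{\hat\pi}$ is the true evaluation operator. Iterating this inequality yields $\hat V\le V^{\hat\pi}+(\varepsilon+\delta)/(1-\gamma)$.

\subsection{Proof of Proposition~\ref{prop:qmix}}

Order $A$. For $j\ne l$, the probability that $a_l^i\le a_j^i$ for all but at most one $i$ is at most $n(\frac{q+1}{2q})^{n-1}$. With high probability this happens for no pair. The function $Q(\ba)=\max(\{0\}\cup\{r_j:\ba_j\le\ba\})$ is coordinatewise nondecreasing, so it is a QMIX critic. It equals $r_j$ at $\ba_j$ and is at most $r_j$ on every line through $\ba_j$. Its loss is therefore $0$. Both terms of $\mathcal L_0$ are nonnegative, so every minimizer fits the rewards exactly. \qed

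\subsection{Proof of Proposition~\ref{prop:learn}}

Let $k=\lceil8n/\alpha\rceil\le9n/\alpha$, and let $\mathcal F$ be the span of the functions that depend on at most $k$ agents. With $x=1/(q\alpha)$, its dimension satisfies
\[
v\le\sum_{j\le k}\binom nj(q-1)^j\le x^{-k}(1+(q-1)x)^n\le(q\alpha)^ke^{n/\alpha}.
\]
Let $\mathcal H$ consist of the sets $T=\{g\ge1/2\}$, $g\in\mathcal F$, with $\beta(T)\ge e^{-n/\alpha}/2$. Its VC dimension is at most $v$.

Let $U$ attain $G_\beta(f)$, and put $b=\sum_i\beta(U^{(i)}\setminus U)=n\beta(U)D_\beta(U)$. The orthogonal decomposition $1_U=\sum_{I\subseteq[n]}g_I$ satisfies $\sum_I|I|\,\|g_I\|_2^2=\sum_i\E\operatorname{Var}_{a^i}(1_U)$ \cite[Chapter~8]{odonnell}, and the right side is at most $b$. So the projection $g$ of $1_U$ onto $\mathcal F$ has $\|1_U-g\|_2^2\le b/k$. For $T=\{g\ge1/2\}$, Markov's inequality and \eqref{eq:opt} give
\[
\frac{\beta(T\triangle U)}{\beta(U)}\le\frac{4b}{k\beta(U)}\le\frac{\alpha D_\beta(U)}2\le\frac12 .
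\]
Hence $T\in\mathcal H$. The left side also bounds the total variation distance between $\beta(\cdot|T)$ and $\beta(\cdot|U)$, so $\E_\beta[f\mid T]\ge G_\beta(f)$.

The learner returns $\beta(\cdot|T')$ for the set $T'\in\mathcal H$ that maximizes $\sum_jr_j1\{\ba_j\in T'\}/(N\beta(T'))$. By the VC uniform convergence bound, with probability $1-\delta$ all these estimates are within $O\big(e^{n/\alpha}\sqrt{(v+\ln(2/\delta))/N}\big)$ of their means $\E_\beta[f\mid T']$. Since $e^{2n/\alpha}v\le(2q\alpha)^{9n/\alpha}$, the stated sample size makes this error at most $\varepsilon/2$. \qed

\end{document}
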